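# Extending cone-convex objectives from the constraint set: the Euclidean Lipschitz factor is n − O(1) for non-simplicial cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gong's Lagrangian conditions for vector optimization are stated for an objective given on the constraint set, but they evaluate it on a larger set. We determine the cost of the cone-convex extension that this requires. Let the decision space be $n$-dimensional. Let the objective take values in a finite-dimensional space with a closed convex pointed solid cone and an order-unit norm. For every non-simplicial cone, the worst-case factor by which the Lipschitz constant must grow lies between $n-15$ and $n$ in Euclidean space. It lies between $(n-13)/2$ and $n$ for every norm on the decision space. For simplicial cones the factor is $1$. The lower bounds hold already for finitely many affine constraints satisfying Slater's condition.

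*Keywords:* Vector optimization; Cone-convex mapping; Lipschitz extension; Slater condition; Steiner point

## 1. Introduction

All spaces are real. We fix a normed space $X$ of finite dimension $n\ge1$, a finite-dimensional space $Y\ne\{0\}$, a closed convex pointed cone $C\subset Y$, and a point $e\in\operatorname{int}C$. The space $Y$ is ordered by $C$ and normed by
$$\|y\|=\inf\{t>0:\ -te\le y\le te\}.$$
Given a convex set $X_0\subset X$, a closed convex pointed cone $K$ in a Hausdorff topological vector space $Z$, and a $K$-concave mapping $g:X_0\to Z$, put
$$A=\{x\in X_0:\ g(x)\in K\}.$$
Slater's condition means that $g(x_0)\in\operatorname{int}K$ for some $x_0\in X_0$.

Under this condition, Gong [1] characterized four kinds of efficient solutions of convex vector equilibrium problems. For an objective $f$, his conditions say that a solution minimizes a Lagrangian $y^*\circ f+z^*\circ g$ over $X_0$. His general theorems assume $C$-convexity on $X_0$. The applications [1, Theorems 4.4–4.6 and Corollary 4.2], however, are stated for a $C$-convex mapping $f:A\to Y$. To obtain them from the general theorems, one must extend $f$ to a $C$-convex mapping on $X_0$. The function $-\sqrt x$ on $[0,1]$ shows that some regularity is needed, and we assume that $f$ is Lipschitz.

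A real convex Lipschitz function has a convex extension with the same constant (Cobzaş and Mustăţa [2]). So each $y^*\circ f$ extends at no cost, but these extensions need not depend linearly on $y^*$. It is classical that the vector Hahn–Banach theorem requires a lattice order [3]. Veselý and Zajíček [4] extended delta-convex mappings by composing them with a retraction, but their extensions need not be $C$-convex. We know of no published determination of the Lipschitz cost of a $C$-convex extension.

Let $\lambda(X,C)$ denote the best factor in such an extension. We prove that, for every non-simplicial $C$,
$$n-15\le\lambda(X,C)\le n\quad\text{if $X$ is Euclidean},\qquad \frac{n-13}{2}\le\lambda(X,C)\le n\quad\text{for every $X$}.$$
The upper bound is a short adaptation of Sellke's functional Steiner point [5]. The main results are the lower bounds.

These are related to the problem of chasing nested convex bodies. In Euclidean space, the cube construction of Friedman and Linial [6] gives the lower bound $\sqrt n$ for that problem. Bubeck, Klartag, Lee, Li and Sellke [7] showed that a player with memory can achieve $O(\sqrt{n\log n})$. They also showed that the Steiner point is, in a suitable sense, optimal among players without memory.

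An extension behaves like a player who sees auxiliary coordinates, and these may record the past. Our key step, Lemma 2.2, shows that four coordinates can encode any finite partially ordered set so that averaging removes this memory. It uses the one-time pad of cryptography [8]. The other steps turn an extension into a retraction and then apply the divergence theorem.

## 2. Preliminaries and definitions

We write $B_V$ for the closed unit ball of a normed space $V$, $d(x,Q)$ for the distance from $x$ to $Q$, and $a^\pm=\max\{\pm a,0\}$. Let $C^*$ be the dual cone of $C$, and set
$$S=\{s\in C^*:\ s(e)=1\}.$$
Then $S$ spans $Y^*$ and $\|y\|=\max_{s\in S}|s(y)|$. A mapping $f$ on a convex set is $C$-convex if and only if $s\circ f$ is convex for every $s\in S$. It is $L$-Lipschitz if and only if every such $s\circ f$ is. The cone $C$ is *simplicial* if it is generated by a basis of $Y$.

**Definition 2.1.** The number $\lambda(X,C)$ is the infimum of all $L$ with the following property: every $1$-Lipschitz $C$-convex mapping on a convex subset of $X$ with nonempty interior has an $L$-Lipschitz $C$-convex extension to $X$.

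Clearly $\lambda(X,C)\ge1$. If $C$ is simplicial, we may extend each coordinate separately, so $\lambda(X,C)=1$.

**Definition 2.2.** An *$L$-selector* on a finite-dimensional normed space $V$ assigns to every nonempty compact convex set $D\subset V$ a point $\sigma(D)\in D$ and a number $\psi(D)$ such that $|\psi(D)|\le L\,d(0,D)$ and
$$\|\sigma(D)-\sigma(D')\|\le\psi(D)-\psi(D')\quad\text{whenever }D\subset D'.$$

Taking $D'=\operatorname{conv}(D\cup\{0\})$ shows that $\psi\ge0$.

Let $\dim V=m$. Let $\mu$ be the cone probability measure on the unit sphere of $V$, and let $\nu(y)$ be the norming functional at $y$, which is unique almost everywhere. For a Lipschitz function $h$ on $B_V$, the divergence theorem reads
$$\frac1{\operatorname{vol}B_V}\int_{B_V}\nabla h=m\int h(y)\,\nu(y)\,d\mu(y).\tag{1}$$

Suppose that $C$ is not simplicial. Then it has more than $\dim Y$ extreme rays. Splitting a linear dependence among their generators by sign gives
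$$u=c_1+\dots+c_p=c'_1+\dots+c'_q,\qquad\|u\|=1,$$
where the $c_l$ and $c_l'$ generate pairwise distinct extreme rays. Both sums are nonempty because $C$ is pointed. Put $\omega(a,b)=\frac12[(a+b)^++(a-b)^+]$ and
$$\Omega(a,\tau)=\begin{cases}\sum_{l=1}^p\omega(a,\tau/l)\,c_l,&\tau\ge0,\\[2pt] \sum_{l=1}^q\omega(a,\tau/l)\,c'_l,&\tau\le0.\end{cases}$$

**Lemma 2.1.** *The mapping $\Omega$ is Lipschitz and positively homogeneous. It equals $0$ for $a\le-|\tau|$ and $au$ for $a\ge|\tau|$. For $s\in S$, the function $s\circ\Omega$ is convex, and it is nondecreasing and $s(u)$-Lipschitz in $a$.*

**Proof.** Only convexity needs an argument. The function $\omega$ is convex, even in $b$, and nondecreasing in $b\ge0$, with $\omega(a,0)=a^+$. Hence $s\circ\Omega$ is the maximum of the two convex functions $\sum_l\omega(a,\tau^+/l)s(c_l)$ and $\sum_l\omega(a,\tau^-/l)s(c'_l)$. □

Below, $\mathbb N=\{1,2,\dots\}$, and $\mathbb N^4$ has the coordinatewise order.

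**Lemma 2.2.** *Let $P$ be a nonempty finite partially ordered set. There are a finite set $\widetilde P\subset\mathbb N^4$, a mapping $\pi:\widetilde P\to P$, and probability measures $\mu_a$ on $\pi^{-1}(a)$, $a\in P$, such that:*

(i) *$k\le k'$ implies $\pi(k)\le\pi(k')$;*

(ii) *if $h:\widetilde P\to\mathbb R$ is nonincreasing, then so is $a\mapsto\int h\,d\mu_a$.*

**Proof.** Let $N=|P|$, and identify the underlying set of $P$ with the group $\mathbb Z/N\mathbb Z$. Take the complete $N$-ary rooted tree of height $N$, with leaves at height $0$. Number its vertices $1,\dots,T$ in depth-first order, so that the subtree rooted at $i$ is an interval $[i,r(i)]$.

A *record* is a triple $(i,\alpha,\beta)$, with $\alpha:[1,r(i)]\to P$ and $\beta:[i,T]\to P$, such that
$$\alpha(j)+\beta(j)\le\alpha(i)+\beta(i)\quad\text{for all }j\in[i,r(i)].$$
Here the sums are taken in the group and the inequality in $P$. Put $\pi(i,\alpha,\beta)=\alpha(i)+\beta(i)$. Declare $(i,\alpha,\beta)\le(i',\alpha',\beta')$ if $\alpha$ and $\beta$ are restrictions of $\alpha'$ and $\beta'$. In that case $i\in[i',r(i')]$, so $\pi$ preserves order.

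Read $\alpha$ from left to right and $\beta$ from right to left. Consider the two lexicographic orders on words that come from a linear order of the alphabet and from its reverse, with prefixes placed first. One word is a prefix of another exactly when it comes no later in both orders. The two ranks of $\alpha$ and the two ranks of $\beta$ therefore identify the ordered set of records with a subset $\widetilde P$ of $\mathbb N^4$. This proves (i).

For each $a\in P$, fix a list of length $N$ whose entries are exactly the elements $b\le a$, with repetitions allowed. Let $\mu_{l,a}$ be the law of the following random record.

1. Choose $i$ uniformly among the vertices of height $l$, and label it $a$.
2. Label its subtree downwards. The children of a vertex labelled $b$ receive the list of $b$ in a uniformly random order, independently of all other choices.
3. Choose $(\alpha,\beta)$ uniformly among the pairs whose sum on $[i,r(i)]$ is this labelling.

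Let $l\ge1$ and $b\le a$. Fix an entry $b$ in the list of $a$, and let $i_1$ be the child of $i$ that receives it. Then $i_1$ is uniform among the vertices of height $l-1$. Given $i_1$, its subtree is labelled by the same rule, starting from $b$.

Restrict $\alpha$ to $[1,r(i_1)]$ and $\beta$ to $[i_1,T]$. At each position outside $[i_1,r(i_1)]$, only one of the two summands is retained. Given $i_1$ and the whole labelling, these retained values are uniform, and they are independent of each other and of the values inside the interval. Hence the restricted record has law $\mu_{l-1,b}$, and it lies below the original record. Thus
$$\int h\,d\mu_{l,a}\le\int h\,d\mu_{l-1,b}\quad\text{for nonincreasing }h.$$
Put $\mu_a=\mu_{l(a),a}$, where $l(a)=|\{b:b\le a\}|$. If $b<a$, then $l(b)<l(a)$. Applying the last inequality once to $(a,b)$, and then as often as needed to $(b,b)$, proves (ii). □

## 3. Extension constant

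We begin with the upper bound. The mapping $R$ in its proof is a functional Steiner point in the sense of [5].

**Theorem 3.1.** *Every $1$-Lipschitz $C$-convex mapping $f$ on a nonempty convex set $A\subset X$ has an $n$-Lipschitz $C$-convex extension to $X$.*

**Proof.** By continuity we may assume that $A$ is closed. For $x\in X$ and $\theta\in B_{X^*}$, put
$$W(x,\theta)=\inf_{a\in A}\{\|x-a\|-\theta(a)\}.$$
This function is convex and $1$-Lipschitz in $x$. It is bounded, concave and upper semicontinuous in $\theta$. For $x\in A$ it equals $-\theta(x)$. With $\mu,\nu$ as in (1) for $V=X^*$, define
$$R(x)=-n\int W(x,\theta)\nu(\theta)\,d\mu(\theta),\qquad\varphi(x)=n\int W(x,\theta)\,d\mu(\theta).$$
By (1) and symmetry, $R(x)=x$ and $\varphi(x)=0$ on $A$.

For $\|\theta\|<1$ the infimum is attained, so $-\nabla_\theta W(x,\theta)\in A$ wherever this gradient exists. Hence (1) gives $-n\int W(x,r\theta)\nu(\theta)\,d\mu\in rA$ for $0<r<1$. Letting $r\to1$ yields $R(x)\in A$.

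For $p\in B_{X^*}$,
$$\varphi(x)+p(R(x))=n\int W(x,\theta)\,[1-p(\nu(\theta))]\,d\mu(\theta).$$
The weight in brackets is nonnegative and has mean $1$. So $\varphi+p\circ R$ is convex and $n$-Lipschitz.

Put $\hat f=f\circ R+\varphi e$. For $s\in S$, the function $s\circ f$ is a supremum of affine functions with linear parts in $B_{X^*}$. Therefore $s\circ\hat f$ is a supremum of convex $n$-Lipschitz functions. □

For the next three lemmas, assume that $C$ is not simplicial, that $n\ge16$, and that $L>\lambda(X,C)$. Choose linear coordinates $X=E\times\mathbb R^2\times\mathbb R^8$, and give $E$ the quotient norm $\|x\|=\min_{v,z}\|(x,v,z)\|$. Put
$$L_1=L\max_{x\in B_E}\|(x,0,0)\|\ge L.$$

Let $J\subset\mathbb R^2$ be finite. Let $\mathcal L$ be a nonempty family of straight lines, each containing at least two points of $J$. A *run* is a set, possibly empty, of consecutive points of $J$ on a line of $\mathcal L$.

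The first lemma produces scalar extensions that are additive along runs. Its parallelogram argument is related to the classical use of extreme rays to prove that order isomorphisms are affine [9].

**Lemma 3.1.** *Let $Q\subset E$ be compact and conv, with nonempty interior. Let $f_j:Q\times\mathbb R^2\to\mathbb R$, $j\in J$, be convex and Lipschitz. Suppose that $f_I(x,v)=\sum_{j\in I}f_j(x,v)$ is $1$-Lipschitz in $x$ for every run $I$.*

*Then each $f_I$ has a convex extension $\Phi_I$ to $E\times\mathbb R^2$ that is $L_1$-Lipschitz in $x$. These can be chosen so that $\Phi_\emptyset(x,v)=\varphi(x)$ for an $L$-Lipschitz function $\varphi$, and*
$$\Phi_I-\varphi=\sum_{j\in I}(\Phi_{\{j\}}-\varphi).\tag{2}$$

**Proof.** *Step 1: the mapping.* Write $z\in\mathbb R^8$ as $(w,\tau_0,\tau_1)$, where $w$ is a polynomial of degree at most two on $\mathbb R^2$. Choose distinct numbers $\zeta_j\in[0,1]$ and put $\tau(j)=\tau_0+\zeta_j\tau_1$. By Lemma 2.1,
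$$f(x,v,z)=\sum_{j\in J}\Omega\big(f_j(x,v)+w(j),\,\tau(j)\big)$$
is $C$-convex and Lipschitz.

Choose $M_0$ with $|f_j(x,v)|\le M_0(1+|v|)$ for all $j,x,v$, and put $\kappa=M_0(1+|v|)+|\tau_0|+|\tau_1|$. Let $\mathcal D$ be the convex set of all $(v,z)$ satisfying
$$\sum_{j\in J'}(w(j)+\kappa)\le0\quad\text{if $J'\subset J$ is contained in no line of }\mathcal L,\tag{3}$$
$$w(k)-tw(j)-(1-t)w(l)\ge2\kappa\quad\text{if }k=tj+(1-t)l,\ 0<t<1,\tag{4}$$
where $j,k,l\in J$ are distinct. Let $\mathcal O_0$ be the open convex cone of those $z$ for which (3) and (4) hold strictly with $|\tau_0|+|\tau_1|$ in place of $\kappa$. If $z\in\mathcal O_0$, then $\mathcal D+(0,z)\subset\mathcal D$, and $(v,Tz)\in\operatorname{int}\mathcal D$ for every $v$ and all large $T$.

Let $I$ be a run with distinct endpoints $j,k$, and let $I^\circ=I\setminus\{j,k\}$. Choose affine functions $a$ and $b\ne0$ on $\mathbb R^2$ with $a(j)=0$, $a(k)=1$ and $b(j)=b(k)=0$. For large $M$, the strictly concave polynomial
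$$w_I=a(1-a)-Mb^2$$
is positive on $I^\circ$, zero at $j,k$, and negative on $J\setminus I$. Every $J'$ in (3) contains a point where $b\neq0$. Hence $z_I=(w_I,0,0)\in\mathcal O_0$ for large $M$. In particular, $\mathcal D$ has nonempty interior.

*Step 2: its Lipschitz constant.* Fix $(v,z)\in\mathcal D$ and let $I=\{j:w(j)>-\kappa\}$. The summands of $f$ outside $I$ vanish. By (3) and (4), $I$ is a run, and $w(j)>\kappa$ at each of its points other than the endpoints. For $s\in S$ and $x,x'\in Q$, Lemma 2.1 gives
$$s\big(f(x,v,z)-f(x',v,z)\big)=s(u)\sum_{j\in I}t_j\big(f_j(x,v)-f_j(x',v)\big).$$
Here $t_j\in[0,1]$, and $t_j=1$ except possibly at the endpoints. Such a vector $(t_j)$ is a convex combination of indicators of runs. Since $s(u)\le1$, the mapping $f$ is $1$-Lipschitz in $x$ on $Q\times\mathcal D$.

Consequently $f(x,\varepsilon v,\varepsilon z)$ is $(1+O(\varepsilon))$-Lipschitz on $Q\times\varepsilon^{-1}\mathcal D$. For small $\varepsilon$ it has an $L$-Lipschitz $C$-convex extension to $X$. Undoing the scaling gives a Lipschitz $C$-convex extension $\hat f$ of $f|_{Q\times\mathcal D}$ that is $L_1$-Lipschitz in $x$. By the definition of the quotient norm, for each $\xi\in E$ there are $v_\xi,z_\xi$ such that
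$$\|\hat f(x+\xi,v+v_\xi,z+z_\xi)-\hat f(x,v,z)\|\le L\|\xi\|\quad\text{for all }x,v,z.\tag{5}$$

*Step 3: limits at infinity.* Fix $(x,v)$, and put
$$\Psi(z)=\hat f(x,v,z),\qquad H(z)=\sum_{j\in J}\Omega(w(j),\tau(j)).$$
Choose $x_0\in Q$ and $z_0$ with $(v,z_0)\in\mathcal D$. Comparing both mappings with $f(x_0,v,z_0+z)$ shows that $\Psi-H$ is bounded on $\mathcal O_0$.

Suppose that $H$ equals a linear mapping $\Lambda$ on a nonempty open convex cone $\mathcal O\subset\mathcal O_0$. For $s\in S$, the Lipschitz convex function $s\circ(\Psi-\Lambda)$ is bounded on $\mathcal O$. It is therefore nonincreasing in every direction $z\in\mathcal O$. For any $\xi\in\mathbb R^8$, we have $Tz-\xi\in\mathcal O$ for large $T$. It follows that the limit
$$G(\Lambda)=\lim_{T\to\infty}(\Psi-\Lambda)(Tz)$$
exists and satisfies
$$s(G(\Lambda))=\inf_{\mathbb R^8}s\circ(\Psi-\Lambda)\quad(s\in S).\tag{6}$$
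In particular, it does not depend on $z$ or $\mathcal O$.

Suppose next that $H=\Lambda+\ell^+c$ on such a cone $\mathcal O$, where the linear form $\ell$ changes sign on $\mathcal O$ and $c$ generates an extreme ray of $C$. We claim that
$$G(\Lambda+\ell c)-G(\Lambda)\in\mathbb Rc.\tag{7}$$
Take $z\in\mathcal O\cap\ker\ell$. As $T\to\infty$, the mapping $\xi\mapsto(\Psi-\Lambda)(\xi+Tz)$ decreases to a $C$-convex mapping at bounded distance from $\ell(\xi)^+c$. The limit is constant along $\ker\ell$, so it has the form $\chi(\ell(\xi))$.

Every difference quotient of $\chi$ lies between $0$ and $c$, and is therefore a multiple of $c$. By (6),
$$G(\Lambda)=\lim_{t\to-\infty}\chi(t),\qquad G(\Lambda+\ell c)=\lim_{t\to\infty}(\chi(t)-tc).$$
This proves (7).

*Step 4: additivity.* For a run $I$, put $\Lambda_I(z)=\sum_{j\in I}w(j)u$. If $I$ has distinct endpoints $j,k$, then near $z_I$,
$$H(z)=\Lambda_{I^\circ}(z)+\Omega(w(j),\tau(j))+\Omega(w(k),\tau(k)).$$
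The four linear forms $w(j),\tau(j),w(k),\tau(k)$ are independent and vanish at $z_I$. In the nearby region $\tau(j)>0>\tau(k)$, the linear pieces of $H$ thus form a rectangular array $\Lambda_{\alpha\beta}$, with $0\le\alpha\le2p$ and $0\le\beta\le2q$. Its corners are $\Lambda_{I^\circ}$, $\Lambda_{I\setminus\{j\}}$, $\Lambda_{I\setminus\{k\}}$ and $\Lambda_I$.

By homogeneity, Step 3 applies to each piece and to each adjacent pair. Put $G_{\alpha\beta}=G(\Lambda_{\alpha\beta})$. By (7), the difference $G_{\alpha+1,\beta}-G_{\alpha\beta}$ is a multiple of some $c_l$, with $l$ depending only on $\alpha$. Likewise, $G_{\alpha,\beta+1}-G_{\alpha\beta}$ is a multiple of some $c'_{l'}$, with $l'$ depending only on $\beta$. Hence
$$G_{\alpha+1,\beta+1}-G_{\alpha+1,\beta}-G_{\alpha,\beta+1}+G_{\alpha\beta}\in\mathbb Rc_l\cap\mathbb Rc'_{l'}=\{0\}.$$
Summing over the array gives
$$G(\Lambda_I)+G(\Lambda_{I^\circ})=G(\Lambda_{I\setminus\{j\}})+G(\Lambda_{I\setminus\{k\}}).\tag{8}$$
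Every run occurs as a corner of some such array.

Choose $s_0\in S$ with $s_0(u)=1$, and define
$$\Phi_I(x,v)=\inf_z s_0\big(\hat f(x,v,z)-\Lambda_I(z)\big)=s_0(G(\Lambda_I)).$$
This function is finite, convex, and $L_1$-Lipschitz in $x$. Identity (2), with $\Phi_\emptyset$ in place of $\varphi$, follows from (8) by induction on $|I|$.

Let $z$ lie in the interior of a corner piece belonging to $I$. For $x\in Q$ and large $T$, we have $\hat f(x,v,Tz)-\Lambda_I(Tz)=f_I(x,v)u$. So $\Phi_I$ extends $f_I$. Finally, $\Phi_\emptyset(x,\cdot)$ is convex and bounded, hence constant. By (5), the resulting function $\varphi$ is $L$-Lipschitz. □

**Lemma 3.2.** *Let $Q\subset E$ be compact and convex, with nonempty interior, and put $L_2=2L_1+1$. There are mappings $R:E\to Q$ and $\varphi:E\to\mathbb R$ such that $\varphi+p\circ R$ is convex for every $p\in B_{E^*}$, and*
$$|\varphi(x)|\le L\,d(x,Q),\qquad\|R(x)-x\|\le L_2\,d(x,Q).$$

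**Proof.** Fix a nonempty finite set $\mathcal P\subset B_{E^*}$ and an integer $N\ge2$. A *type* is an element of $\mathcal P\times\{1,2,3\}$. A *relation* is a set of types $\{(p_1,1),(p_2,2),(p_3,3)\}$ with $p_1+p_2+p_3=0$.

*Step 1: the points and lines.* Assign distinct primes $q_a$ to the types $a$. Let $\Gamma\subset\mathbb R^2$ consist of the points
$$(i+1/q_a,\ i'),\qquad i,i'\in\{0,\dots,N-1\},$$
where the displayed point has type $a$. Put $J=\Gamma\times\{1,\dots,N\}\subset\mathbb R^3$. A point $j=(\gamma,b)$ inherits the type of $\gamma$, and $p_j$ denotes the functional in that type.

The *vertical lines* are the lines $\{\gamma\}\times\mathbb R$, $\gamma\in\Gamma$. The *horizontal lines* of a relation $\rho$ are given, in each plane $b=\text{const}$, by
$$\gamma_2=\Big(\prod_{a\in\rho}q_a\Big)\gamma_1+i,\qquad i\in\mathbb Z.$$
A point of $J$ lies on one of these lines exactly when its type belongs to $\rho$. Along each of them the three types repeat cyclically. Thus, for consecutive points on a horizontal line,
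$$p_I:=\sum_{j\in I}p_j\in B_{E^*},\tag{9}$$
since the sum is $0$ or one of $\pm p_1,\pm p_2,\pm p_3$.

Let $\mathcal L$ consist of those vertical and horizontal lines that contain at least two points of $J$. A generic linear projection to $\mathbb R^2$ is injective on $J$ and keeps non-collinear triples non-collinear. It preserves the runs, so Lemma 3.1 may be applied to this configuration. Every singleton is a run, and we count singletons among the horizontal runs.

*Step 2: the functions.* Let $\Delta=\operatorname{diam}Q$. Choose a linear form $\eta$ on $\mathbb R^2$ with $|\eta(\gamma)-\eta(\gamma')|\ge\Delta$ for distinct $\gamma,\gamma'\in\Gamma$. For $j=(\gamma,b)$, put
$$\ell_j(x)=p_j(x)-\max_Qp_j,\qquad h_j(v)=|v_2-\eta(\gamma)-2bv_1|-v_1,$$
$$f_j(x,v)=\max\{\ell_j(x),h_j(v)\}.$$
Note that $-\Delta\le\ell_j\le0$ on $Q$.

Fix $v$. On a vertical line at most one $h_j(v)$ is negative, so at most one $f_j(\cdot,v)$ is nonconstant. On a horizontal line, if $k$ lies strictly between $j$ and $l$, then $h_k\le\max\{h_j,h_l\}-\Delta$. For $x\in Q$, the points of that line with $h_j(v)<\ell_j(x)$ are therefore consecutive. By (9), the gradient of $f_I(\cdot,v)$ lies in $B_{E^*}$ almost everywhere on $Q$. So the hypothesis of Lemma 3.1 holds. Let $\Phi_I$ and $\varphi$ be the functions it provides.

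*Step 3: the estimates.* For a horizontal run $I$ in the plane $b$, put
$$\Theta_I(x)=\lim_{T\to\infty}\Phi_I\big(x,\,v+T(1,2b)\big).$$
The function of $T$ is convex and bounded on $[0,\infty)$, so it decreases to its limit. For $x\in Q$, the limit is $\sum_{j\in I}\ell_j(x)$. In general, the limit is convex in $(x,v)$ and $L_1$-Lipschitz in $x$. It is thus bounded in $v$, and hence independent of $v$.

Put $r_j=\Theta_{\{j\}}-\varphi+\max_Qp_j$. Then $\varphi+r_j$ is convex. Using (2) and (9), and comparing with a nearest point of $Q$, we get
$$\Big|\sum_{j\in I}r_j(x)-p_I(x)\Big|\le L_2\,d(x,Q)\quad\text{for horizontal runs }I.\tag{10}$$

Now let $I=\{\gamma\}\times\{1,\dots,N\}$ and $v_\gamma=(0,\eta(\gamma))$. Then $f_I(\cdot,v_\gamma)=0$ on $Q$, and $\Theta_{\{j\}}(x)\le\Phi_{\{j\}}(x,v_\gamma)$. By (2),
$$\sum_{j\in I}\big(r_j(x)-\max_Qp_j\big)\le\Phi_I(x,v_\gamma)-\varphi(x)\le2L_1\,d(x,Q).\tag{11}$$

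For $p\in\mathcal P$, let $\bar r_p$ be the mean of $r_j$ over the $3N^3$ points with $p_j=p$. Then $\varphi+\bar r_p$ is convex, and (10) and (11) give
$$|\bar r_p(x)-p(x)|\le L_2\,d(x,Q),\qquad\bar r_p(x)\le\max_Qp+\frac{2L_1}{N}d(x,Q).$$
The horizontal lines of a fixed relation partition the points of its three types into $O(N^2)$ runs. Sum (10) over these runs, and over the three cyclic permutations of $(p_1,p_2,p_3)$. For fixed $x$ and $\mathcal P$, this yields
$$\bar r_{p_1}(x)+\bar r_{p_2}(x)+\bar r_{p_3}(x)=O(1/N)\quad\text{if }p_1+p_2+p_3=0.$$

*Step 4: the limit.* The values $\varphi(x)$ and $\bar r_p(x)$ lie in compact intervals independent of $N$ and $\mathcal P$. By Tychonoff's theorem we may take pointwise cluster points, first as $N\to\infty$ and then as $\mathcal P$ increases to $B_{E^*}$. Convexity and the bounds are preserved, and the $O(1/N)$ terms disappear.

For each $x$, the limiting function $p\mapsto\bar r_p(x)$ is bounded and odd. It is additive whenever both terms and their sum lie in $B_{E^*}$. Hence it is linear, so $\bar r_p(x)=p(R(x))$ for some $R(x)\in E$. The inequalities $p(R(x))\le\max_Qp$ give $R(x)\in Q$. □

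Write $E=V\times\mathbb R^4$, and give $V$ the quotient norm. Then $\dim V=n-14$, and $V$ is Euclidean if $X$ is.

**Lemma 3.3.** *The space $V$ has an $L$-selector.*

**Proof.** By Tychonoff's theorem it suffices to define the selector on a finite family $P$ of nonempty compact convex sets. We may assume that $P$ includes a ball $\rho B_V$, $\rho>0$, containing all its members. Order $P$ by inclusion and apply Lemma 2.2. Let $T$ exceed every coordinate of every point of $\widetilde P$ by at least $1$. For large $M$, put
$$Q=\operatorname{conv}\bigcup_{k\in\widetilde P}\Big(\pi(k)\times\prod_{i=1}^4\big[\tfrac12M^{k_i},M^T\big]\Big),\qquad x_k=(0,M^{k_1},\dots,M^{k_4}).$$
The set $Q$ is compact and has nonempty interior. Take $R,\varphi$ from Lemma 3.2, and let $R_V$ be the $V$-component of $R$.

Lift a point of least norm in $\pi(k)$ to a point of $E$ with the same norm. For large $M$, adding this lift to $x_k$ gives a point of $Q$. Hence
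$$|\varphi(x_k)|\le L\,d(0,\pi(k)),\qquad\|R(x_k)-x_k\|\le L_2\rho.\tag{12}$$

Consider the linear form $(y,t)\mapsto\sum_iM^{-k_i}t_i$. It is nonnegative on $Q$, and by (12) it is at most $8$ at $R(x_k)$ for large $M$. It is at least $M/2$ on each generating set of $Q$ whose index satisfies $k'\not\le k$. These sets therefore carry total weight at most $16/M$ in a convex representation of $R(x_k)$. For the remaining indices, $\pi(k')\subset\pi(k)$. Thus
$$d\big(R_V(x_k),\pi(k)\big)\le32\rho/M.\tag{13}$$

Let $k\le k'$ and $p\in B_{V^*}$. The function $h=\varphi+p\circ R_V$ is convex. The last four coordinates of $x''=x_k+M(x_{k'}-x_k)$ lie in the box belonging to $k$. So $d(x'',Q)$ is bounded independently of $M$, and so are $h(x'')$ and $h(x_k)$. Therefore
$$h(x_{k'})\le(1-1/M)h(x_k)+h(x'')/M\le h(x_k)+O(1/M).\tag{14}$$

Let $M\to\infty$ along a sequence for which $R_V(x_k)\to\sigma_k$ and $\varphi(x_k)\to\psi_k$ for every $k$. By (12)–(14), we have $\sigma_k\in\pi(k)$ and $|\psi_k|\le L\,d(0,\pi(k))$, and $k\mapsto\psi_k+p(\sigma_k)$ is nonincreasing for every $p\in B_{V^*}$. Put
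$$\sigma(D)=\int\sigma_k\,d\mu_D(k),\qquad\psi(D)=\int\psi_k\,d\mu_D(k).$$
By Lemma 2.2(ii), $\psi(D)+p(\sigma(D))$ is nonincreasing in $D$. Since $p\in B_{V^*}$ is arbitrary, this is the inequality in Definition 2.2. □

The next lemma is close in spirit to the optimality of the Steiner point in [7]. Here the selector may depend on the position of the origin, and its cost is measured by $d(0,D)$.

**Lemma 3.4.** *If a normed space $V$ of dimension $m\ge2$ has an $L$-selector, then $L\ge(m+1)/2$. If $V$ is Euclidean, then also $L\ge m-1$.*

**Proof.** Fix $0<\varepsilon\le1/4$ and an $\varepsilon$-net $\theta_1,\dots,\theta_N$ of the unit sphere of $V^*$. For $h\in\mathbb R^N$, put
$$D(h)=\{y:\ \theta_j(y)\le h_j\text{ for all }j\}.$$
On the set $\{h:D(h)\ne\emptyset\}$, the functions $\psi(D(h))+p(\sigma(D(h)))$, $p\in B_{V^*}$, are locally bounded and nonincreasing in each coordinate. In particular, they are Lebesgue measurable.

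Average $\sigma(D(h+\xi))$ and $\psi(D(h+\xi))$ against a smooth probability density with compact support in $(0,\varepsilon)^N$. We obtain smooth mappings $\bar\sigma,\bar\psi$ on a neighborhood of that set, with
$$\|\partial_j\bar\sigma\|\le-\partial_j\bar\psi.\tag{15}$$

Let $D\subset2B_V$ be nonempty, compact and convex, and let $h_j=\max_D\theta_j$. The net property gives first $D(h+\xi)\subset3B_V$, and then $D\subset D(h+\xi)\subset D+6\varepsilon B_V$. Hence
$$\bar\sigma(h)\in D+6\varepsilon B_V,\qquad0\le\bar\psi(h)\le L\,d(0,D).\tag{16}$$
We apply (15) and (16) to two families of sets, regarding $\bar\sigma$ and $\bar\psi$ as functions of the parameters.

First take $D=y+rB_V$, with $y\in B_V$ and $0\le r\le1$. Then $h_j=\theta_j(y)+r$, so
$$\operatorname{div}_y\bar\sigma=\sum_j\theta_j(\partial_j\bar\sigma)\le-\sum_j\partial_j\bar\psi=-\partial_r\bar\psi.$$
By (16), $\|\bar\sigma-y\|\le r+6\varepsilon$. Formula (1) then shows that the mean of $\operatorname{div}_y\bar\sigma$ over $B_V$ is at least $m(1-r-6\varepsilon)$. The mean of $\|y\|$ is $m/(m+1)$. Integrating in $r$ and using (16) gives
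$$\frac{m}{m+1}\,L\ge m\Big(\frac12-6\varepsilon\Big).$$

If $V$ is Euclidean, take instead the caps
$$D=\{y\in B_V:\ \langle y,\omega\rangle\ge\cos r\},\qquad\|\omega\|=1,\quad0\le r\le\pi/2.$$
Let $\alpha_j$ be the angle between $\theta_j$ and $\omega$. Then $h_j=\cos((\alpha_j-r)^+)$. This function is Lipschitz in $(\omega,r)$, and $\|\nabla_\omega h_j\|=\partial_rh_j$ almost everywhere. By (15), the tangential divergence on the sphere satisfies
$$\operatorname{div}_\omega\bar\sigma=\sum_j\langle\partial_j\bar\sigma,\nabla_\omega h_j\rangle\le-\partial_r\bar\psi.$$
By the divergence theorem on the sphere, the mean of the left side is $m-1$ times the mean of $\langle\bar\sigma,\omega\rangle$. By (16), $\langle\bar\sigma,\omega\rangle\ge\cos r-6\varepsilon$ and $0\le\bar\psi\le L$. Therefore
$$L\ge(m-1)\int_0^{\pi/2}(\cos r-6\varepsilon)\,dr=(m-1)(1-3\pi\varepsilon).$$
Letting $\varepsilon\to0$ proves both assertions. □

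**Theorem 3.2.** *Suppose that $C$ is not simplicial. For every $n$-dimensional normed space $X$,*
$$\frac{n-13}{2}\le\lambda(X,C)\le n.$$
*If $X$ is Euclidean, then*
$$n-15\le\lambda(X,C)\le n.$$

**Proof.** The upper bound is Theorem 3.1. For $n\le15$, the lower bounds follow from $\lambda(X,C)\ge1$. For $n\ge16$, apply Lemmas 3.3 and 3.4 with $m=n-14$, and let $L$ decrease to $\lambda(X,C)$. □

We have not optimized the additive constants. For general norms, a factor of about $2$ remains between the bounds. Replacing the order-unit norm on $Y$ by another norm changes $\lambda(X,C)$ by at most a factor independent of $X$.

## 4. Application

We now return to the constrained problem of Section 1. Since $Y$ is finite-dimensional, $C$ has a compact base. Henig efficiency is understood with respect to such a base, and all solution concepts are those of [1].

**Theorem 4.1.** *Let $g$ be $K$-concave and satisfy Slater's condition. Let $f:A\to Y$ be $C$-convex and $1$-Lipschitz. Then $f$ has an $n$-Lipschitz $C$-convex extension $\hat f$ to $X_0$. A point $x\in A$ is weakly efficient exactly when there are $y^*\in C^*\setminus\{0\}$ and $z^*\in-K^*$ such that $z^*(g(x))=0$ and $x$ minimizes the convex function $y^*\circ\hat f+z^*\circ g$ on $X_0$. The same condition with $y^*\in\operatorname{int}C^*$ characterizes Henig efficiency, global efficiency and superefficiency.*

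**Proof.** Take $\hat f$ from Theorem 3.1. The bifunction $\hat f(y)-\hat f(x)$ vanishes on the diagonal and is $C$-convex in $y$ on $X_0$. For such bifunctions, under Slater's condition, the stated equivalences are [1, Theorems 3.1–3.3 and Corollary 3.1]. For a compact base, the three sets of strictly positive multipliers used there all equal $\operatorname{int}C^*$. □

The next theorem shows how little the factor $n$ can be improved, even for affine constraints.

**Theorem 4.2.** *Suppose that $C$ is not simplicial and that the convex set $X_0\subset X$ has nonempty interior. Let $0<L<(n-13)/2$, or let $X$ be Euclidean and $0<L<n-15$. Then there is an affine mapping $g:X_0\to\mathbb R^N$, for some $N$, such that:*

(i) *Slater's condition holds for $K=\mathbb R^N_+$, and $A$ is a polytope;*

(ii) *there is a $1$-Lipschitz $C$-convex mapping $f:A\to Y$ such that, for every $C$-convex extension $\hat f$ to $X_0$, the function $y^*\circ\hat f$ fails to be $L$-Lipschitz for some $y^*\in\operatorname{int}C^*$ with $y^*(e)=1$.*

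**Proof.** Every polytope in $X_0$ with nonempty interior arises as in (i), and $S\cap\operatorname{int}C^*$ is dense in $S$. If the theorem failed, every $1$-Lipschitz $C$-convex mapping on such a polytope would therefore have an $L$-Lipschitz $C$-convex extension to $X_0$.

Let $f$ be $1$-Lipschitz and $C$-convex on any convex set $A'\subset X$ with nonempty interior. Choose increasing polytopes $A_i\subset A'$, with nonempty interiors, whose union is dense in $A'$. Let $T_i$ be a homothety of ratio $r_i>0$ that maps $A_i\cup iB_X$ into $X_0$. Extend $r_if\circ T_i^{-1}$ from $T_iA_i$ to $X_0$, and undo the scaling.

This gives $L$-Lipschitz $C$-convex mappings on convex sets containing $A_i\cup iB_X$, equal to $f$ on $A_i$. By the Arzelà–Ascoli theorem, a subsequence converges to an $L$-Lipschitz $C$-convex extension of $f$ to $X$. Hence $\lambda(X,C)\le L$, contrary to Theorem 3.2. □

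The proof gives no bound on the number $N$ of constraints.

**Example 4.1.** Let $Y$ be the space of real symmetric $2\times2$ matrices, $C$ the positive semidefinite cone, and $e$ the identity. The norm on $Y$ is the operator norm. For $n\ge17$, some $1$-Lipschitz $C$-convex mapping on a polytope in Euclidean $\mathbb R^n$ has no $(n-16)$-Lipschitz $C$-convex extension to $\mathbb R^n$. An $n$-Lipschitz one always exists.

**Example 4.2.** Let
$$Y=\{y\in\mathbb R^4:\ y_1+y_2=y_3+y_4\},\qquad C=Y\cap\mathbb R^4_+,\qquad e=(1,1,1,1).$$
This three-dimensional cone has four extreme rays. For $n\ge17$, Theorem 4.2 gives convex $1$-Lipschitz functions $f_1,\dots,f_4$ on a polytope in Euclidean $\mathbb R^n$ with $f_1+f_2=f_3+f_4$. Each has a convex $1$-Lipschitz extension to $\mathbb R^n$. Yet among any four convex extensions that preserve the identity, one has Lipschitz constant greater than $n-16$.
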